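\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Counting the local optima of $k$-means:\\ large-sample formulas for continuous densities on convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Draw $n$ points from a distribution whose support is a convex body of $\R^d$, on which it has a continuous density. For fixed $k$ and $d$, and $n\to\infty$, we find the asymptotics of the expected number of partitions at which Lloyd's algorithm stops. We do the same for Hartigan's algorithm, and for local search moving $r$ points at a time. No margin or nondegeneracy assumption is needed. These expectations stay bounded if and only if every stationary codebook of the distortion is nondegenerate. Each stationary codebook then contributes $1/|\det(I-J)|$ for Lloyd's algorithm and $e^{-\tr J}/|\det(I-J)|$ for Hartigan's, where $J$ is the Jacobian of the population Lloyd map. Near a nondegenerate minimizer, the local optima converge in law, at scale $1/n$, to those of an explicit Poisson model. If $\|J\|\le 1/2$, the limiting probability of a spurious local optimum there is of order $\min(1,\tr J)$ for Lloyd's algorithm and at most $2\tr J^2$ for Hartigan's. We also give a density with no symmetry and a continuum of optimal codebooks, which answers a question of Levrard.
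\end{abstract}

\noindent\textbf{MSC:} 62H30, 62E20, 60G55.\\
\textbf{Keywords:} $k$-means, quantization, Lloyd's algorithm, Hartigan's algorithm, Kac--Rice formula.

\section{Introduction}

Given a sample $X_1,\dots,X_n$ from a distribution $P$ on $\R^d$, the $k$-means method looks for a codebook $\cb=(c_1,\dots,c_k)$ with small empirical distortion
\[
\hat R_{dist}(\cb)=\frac1n\sum_{i=1}^n\min_{j}\|X_i-c_j\|^2 ,
\]
as a substitute for the distortion $R_{dist}(\cb)=P\min_j\|x-c_j\|^2$. Its statistical theory deals mostly with an exact minimizer $\hat\cb_n$ of $\hat R_{dist}$. This minimizer is asymptotically normal when the optimal codebook is unique and has a positive Hessian \cite{Pollard82}. Its excess distortion is of order $1/n$ under a Hessian or a margin condition \cite{Levrard13,Levrard15}.

What is computed in practice is a local optimum. Lloyd's algorithm \cite{Lloyd82} alternates nearest-neighbor assignment and recentering. Hartigan's algorithm \cite{Hartigan75} transfers one point at a time, as long as the cost after recentering decreases. Different starts often return different partitions \cite{Steinley03}. Levrard \cite{Levrard18}, building on \cite{Tang16}, asks when this matters. His Theorem 3 states that, under a margin condition, a well-initialized Lloyd's algorithm ends within $O(1/n)$ of $\hat\cb_n$. This is the displacement of a centroid caused by a single observation, and it is far below the $n^{-1/2}$ fluctuations of $\hat\cb_n$. It suggests that the local optima have a structure of their own, which the usual asymptotics cannot see. We ask how many they are, where they lie, and which feature of $P$ decides whether local search finds the best one.

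Earlier work approaches these questions from other sides. In the worst case, local optima are counted through the number of Voronoi partitions, which is $n^{O(kd)}$ \cite{Inaba94}. Hartigan's local optima form a subset of Lloyd's \cite{Telgarsky10}. The local minima of the population distortion are studied in \cite{Qian20} for separated mixtures, and the role of the initialization in \cite{Bubeck12}. When the dimension and the noise are large compared with $n$, almost every partition is fixed by Lloyd's algorithm, a defect that Hartigan's algorithm avoids \cite{Silva25,Lederman26}.

We fix $k$ and $d$, let $n$ grow, and assume that the support of $P$ is a convex body on which $P$ has a continuous density. Under this assumption alone, Theorem \ref{thm:count} gives an equivalent of the expected number of local optima. It implies that
\begin{equation}\label{eq:intro}
\begin{aligned}
\E\,\#\{\text{Lloyd optima}\}&\longrightarrow\sum_{\cb}\frac{1}{|\det(I-J(\cb))|},\\
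\E\,\#\{\text{Hartigan optima}\}&\longrightarrow\sum_{\cb}\frac{e^{-\tr J(\cb)}}{|\det(I-J(\cb))|}.
\end{aligned}
\end{equation}
The sums, possibly infinite, range over the stationary codebooks of $R_{dist}$, saddle points included. The matrix $J(\cb)$ is the Jacobian of the population Lloyd map, and it is an integral of the density over the Voronoi boundaries.

Near a nondegenerate minimizer, Theorem \ref{thm:law} gives the joint limit law of all the local optima. They lie within $O_\PP(1/n)$ of each other, disagree on $O_\PP(1)$ labels, and differ by $O_\PP(1/n^2)$ in empirical distortion. For $\|J\|\le1/2$, Lloyd's algorithm is unlikely to have a spurious optimum there exactly when $J$ is small in trace norm. For Hartigan's algorithm, a small Hilbert--Schmidt norm is enough. In high dimension the second requirement can be much weaker than the first.

The proofs rest on a first moment computation of Kac--Rice type \cite{Azais09}, combined with exponential tilting. This combination comes from the study of densities of $M$-estimators \cite{Skovgaard90,Almudevar00}, and first moment counts of single-flip optima are classical for spin glasses \cite{Tanaka80}. Here the estimating equation is discontinuous. Its Jacobian ignores the Voronoi boundaries, whereas the Jacobian of its expectation does not, and the ratio of the two is the determinant in \eqref{eq:intro}.

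Section \ref{sec:notation} defines the matrix $J$ and the limiting Poisson model, and evaluates $J$ in some examples. Section \ref{sec:count} gives the expected number of local optima. Section \ref{sec:law} describes them near a nondegenerate codebook and compares the algorithms. Proofs are gathered in Section \ref{sec:proofs}.

\section{Notation and boundary matrix}\label{sec:notation}

The integers $k\ge2$ and $d\ge1$ are fixed, and $X_1,\dots,X_n$ are i.i.d.\ with law $P$. The following assumption is in force throughout.
\begin{itemize}
\item[(A)] The support of $P$ is a compact convex set $K\subset\R^d$ with nonempty interior, and $P$ has a density $f$ whose restriction to $K$ is continuous.
\end{itemize}
We use the open Voronoi cells $V_j(\cb)=\{x:\|x-c_j\|<\|x-c_l\|\text{ for all }l\ne j\}$. Let $\Omega$ be the set of codebooks whose codepoints are distinct and interior to $K$. For $\cb\in\Omega$, put $p_j(\cb)=P(V_j(\cb))>0$, and let $T_j(\cb)$ and $\Sigma_j(\cb)$ be the mean and covariance of $P(\cdot\,|\,V_j(\cb))$. The map $T=(T_1,\dots,T_k)$ is the population Lloyd map, and
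\[
\cS=\{\cb\in\Omega:\ T(\cb)=\cb\}
\]
is the set of \emph{stationary} codebooks. We write $\pb=\pb(\cb)$ for the block diagonal matrix with blocks $p_j(\cb)I_d$. For a matrix, $\|\cdot\|$ is the operator norm.

For a partition $\cC=(C_1,\dots,C_k)$ of $\{1,\dots,n\}$ into nonempty classes, let $\cb(\cC)$ be the codebook of class means, and let $W(\cC)=\sum_j\sum_{i\in C_j}\|X_i-c_j(\cC)\|^2$.

\begin{Def}
A codebook $\cb$ is \emph{$0$-stable} if $\cb=\cb(\cC)$ for a partition such that $X_i\in V_j(\cb)$ for all $j$ and $i\in C_j$. It is \emph{$r$-stable} if, in addition, no change of at most $r$ labels decreases $W(\cC)$. We denote by $N_n^r(\cB)$ the number of $r$-stable codebooks in a set $\cB$, and by $N_n^r$ their total number.
\end{Def}

Almost surely, for every partition, no sample point is equidistant from two class means. The $0$-stable codebooks are then the fixed points of Lloyd's algorithm with no empty class. The $1$-stable codebooks are the stopping points of Hartigan's algorithm, since these are also fixed by Lloyd's \cite{Telgarsky10}. Codebooks are ordered, so both sides of \eqref{eq:intro} should be divided by $k!$ to count up to relabeling.

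The effect of moving a point $x$ from class $j$ to class $l$ is recorded by the vector $v_{jl}(x)\in(\R^d)^k$. Its $l$-th block is $(x-c_l)/\sqrt{p_l}$, its $j$-th block is $-(x-c_j)/\sqrt{p_j}$, and its other blocks vanish.

\begin{Def}[Boundary matrix]
For $\cb\in\Omega$, let $F_{jl}=\overline{V_j(\cb)}\cap\overline{V_l(\cb)}\cap K$, and let $\sigma$ be the $(d-1)$-dimensional Hausdorff measure. Define a finite measure $\nu_\cb$ on $\R^{kd}$ and a matrix $J(\cb)$ by
\[
\int g\,d\nu_\cb=\sum_{j\ne l}\frac{1}{\|c_j-c_l\|}\int_{F_{jl}}g(v_{jl}(x))f(x)\,\sigma(dx),
\qquad
J(\cb)=\frac12\int vv^\top\,\nu_\cb(dv).
\]
\end{Def}

The measure $\nu_\cb$ is symmetric, since $v_{lj}=-v_{jl}$, and $J(\cb)$ is positive semidefinite. The Hessian formula below is due to Pollard \cite{Pollard82}. A proof under (A) is given in Section \ref{sec:pf-basic}.

\begin{lem}\label{lem:basic}
Under (A), the following properties hold.
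\begin{itemize}
\item[$i)$] The map $\cb\mapsto\nu_\cb$ is weakly continuous on $\Omega$. The distortion is $C^2$ on $\Omega$, with gradient $2\pb(\cb-T(\cb))$ and Hessian $2\pb^{1/2}(I-J(\cb))\pb^{1/2}$.
\item[$ii)$] The set $\cS$ is compact, and it contains the optimal codebooks.
\end{itemize}
\end{lem}

In particular, at $\cb\in\cS$ the Jacobian of $T$ is $\pb^{-1/2}J(\cb)\pb^{1/2}$, which is $J(\cb)$ in rescaled coordinates. We call $\cb\in\cS$ \emph{nondegenerate} if $I-J(\cb)$ is invertible. It is a nondegenerate local minimizer exactly when $\|J(\cb)\|<1$.

\subsection{A Poisson model for the boundary points}

Let $\Pi_\cb=\{(v_i,t_i)\}$ be a Poisson process on $\R^{kd}\times(0,\infty)$ with intensity $\nu_\cb(dv)\,dt$. An atom stands for a sample point at distance of order $1/n$ from a boundary. The number $t_i$ is the rescaled cost of moving it across, and $v_i$ is the rescaled shift of the codebook that results. For a finite set $A$ of atoms, put
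\[
v_A=\sum_{i\in A}v_i,\qquad H(A)=\sum_{i\in A}t_i-\frac12\|v_A\|^2 .
\]
We call $A$ \emph{$0$-stable} if $A=\{i:t_i<\langle v_i,v_A\rangle\}$. We call it \emph{$r$-stable} if, in addition, $H(A')\ge H(A)$ whenever $|A\triangle A'|\le r$. Let $q_r(\cb)$ be the probability that the empty set is $r$-stable. The empty set is always $0$-stable, and it is $1$-stable when no atom has $t_i<\|v_i\|^2/2$. Hence
\begin{equation}\label{eq:q}
q_0(\cb)=1,\qquad q_1(\cb)=e^{-\tr J(\cb)} .
\end{equation}

\subsection{Some instances}\label{sec:instances}

The first two examples use the identity
\[
\tr J(\cb)=\sum_{j\ne l}\frac{1}{p_j\|c_j-c_l\|}\int_{F_{jl}}\|x-c_j\|^2f(x)\,\sigma(dx).
\]

\noindent\textbf{Margin condition}: Suppose that $K$ lies in the ball of radius $M$ about the origin. Let $B$ and $p_{min}$ be the smallest distance between codepoints and the smallest cell mass, over all optimal codebooks. The margin condition \cite[Definition 2]{Levrard18} asks that, for small $t$, the $t$-neighborhood of the bisectors of an optimal codebook $\cb^*$ have mass at most $Bp_{min}t/(128M^2)$. Letting $t\to0$ gives $\sum_{j\ne l}\int_{F_{jl}}f\,d\sigma\le Bp_{min}/(128M^2)$. Since $\|x-c_j^*\|\le2M$,
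\begin{equation}\label{eq:margin}
\tr J(\cb^*)\le 1/32 .
\end{equation}

\noindent\textbf{Uniform distributions}: Let $f$ be constant on $K$. For a cell contained in $K$, the divergence theorem gives $\sum_l\frac12\|c_j-c_l\|\int_{F_{jl}}f\,d\sigma=d\,p_j$. Moreover $\|x-c_j\|\ge\|c_j-c_l\|/2$ on $F_{jl}$. Each such cell therefore adds at least $d/2$ to $\tr J$.

\medskip
\noindent\textbf{Two symmetric classes}: Let $k=2$, $\cb=(ae_1,-ae_1)$ with $a>0$, and $p_1=p_2=1/2$. Suppose that the restriction of $f$ to $\{x_1=0\}$ has integral $f_0$, and that once normalized it is centered with covariance $s^2I_{d-1}$. At $x=(0,y)$ we have $v_{12}(x)=\sqrt2\,\big((a,-y),(a,y)\big)$. The nonzero eigenvalues of $J(\cb)$ are thus
\begin{equation}\label{eq:two}
2af_0\quad\text{(once)},\qquad 2s^2f_0/a\quad\text{($d-1$ times)} .
\end{equation}

\section{Expected number of local optima}\label{sec:count}

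For $\cb\in\Omega$, define
\[
\rho_n(\cb)=\prod_{j=1}^k\frac{(np_j/2\pi)^{d/2}}{\sqrt{\det\Sigma_j}}\exp\Big(-\frac{np_j}{2}\,(T_j-c_j)^\top\Sigma_j^{-1}(T_j-c_j)\Big),
\]
where $p_j$, $T_j$ and $\Sigma_j$ are evaluated at $\cb$. One empirical Lloyd step from $\cb$ produces a nearly Gaussian codebook, and $\rho_n(\cb)$ is the density of that Gaussian at the starting point.

\begin{thm}\label{thm:count}
Assume (A), fix $r\ge0$, and let $\cU\subset\Omega$ be a compact neighborhood of $\cS$. As $n\to\infty$, uniformly over Borel sets $\cB$ of codebooks,
\[
\E N_n^r(\cB)=(1+o(1))\int_{\cB\cap\cU}q_r(\cb)\rho_n(\cb)\,d\cb+o(1).
\]
In particular $\E N_n^r\sim\int_\cU q_r\rho_n$.
\end{thm}

A proof is given in Section \ref{sec:pf-count}. The set $\cS$ may be infinite, and the distortion may be arbitrarily flat near it. In all cases $\E N_n^r=O(n^{kd/2})$. Since $q_r$ is bounded away from zero on $\cU$, moving $r$ points at a time changes the expected count by a bounded factor only. Evaluating the integral gives the following.

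\begin{cor}\label{cor:trace}
Assume (A) and fix $r\ge0$.
\begin{itemize}
\item[$i)$] With the convention $1/0=+\infty$,
\[
\lim_{n\to\infty}\E N_n^r=\sum_{\cb\in\cS}\frac{q_r(\cb)}{|\det(I-J(\cb))|}.
\]
The limit is finite if and only if every stationary codebook is nondegenerate. If $\cB$ is a small enough ball centered at a nondegenerate $\cb\in\cS$, then $\E N_n^r(\cB)$ tends to the corresponding term.
\item[$ii)$] Let $\cM\subset\cS$ be a compact $C^2$ submanifold without boundary, of dimension $\ell$, along which $\ker(I-J)$ has dimension $\ell$. If $\cB$ is a small enough neighborhood of $\cM$, then $n^{-\ell/2}\,\E N_n^r(\cB)$ has a finite positive limit.
\end{itemize}
\end{cor}

The proof is in Section \ref{sec:pf-trace}. Together with \eqref{eq:q}, part $i)$ gives \eqref{eq:intro}. At a nondegenerate local minimizer, the logarithms of the two contributions are
\begin{equation}\label{eq:series}
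\sum_{m\ge1}\frac{\tr J^m}{m}\quad\text{(Lloyd)},\qquad \sum_{m\ge2}\frac{\tr J^m}{m}\quad\text{(Hartigan)} .
\end{equation}
Hartigan's rule accounts for the pull of a point on its own centroid, and this removes exactly the first term of the series. In other words, it replaces $\det(I-J)$ by Carleman's regularized determinant $e^{\tr J}\det(I-J)$.

Part $ii)$ shows that a continuum of optimal codebooks can be read from the growth of the number of local optima. Such continua are produced by symmetries of $P$, and the conclusion of \cite{Levrard18} asks whether infinitely many optimal codebooks can coexist with a finite isometry group. They can.

\begin{prop}\label{prop:circle}
Let $k=d=2$. There is a smooth positive density on the closed unit disc, preserved by no isometry but the identity, whose optimal codebooks form a circle. For each $r$, the expected number of $r$-stable codebooks near this circle is of exact order $\sqrt n$.
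\end{prop}

A short proof is given in Section \ref{sec:pf-circle}.

\section{Local optima near a nondegenerate codebook}\label{sec:law}

In this section $\cb^*\in\cS$ is nondegenerate, $J=J(\cb^*)$, and $\cB$ is a small enough closed ball centered at $\cb^*$. The local optima in $\cB$, seen from a $0$-stable codebook $\cb$, are described by the finite point measure
\[
\Xi_n^r(\cb)=\sum_{\cb'\in\cB\ r\text{-stable}}\delta_{\left(n\,\pb(\cb)^{1/2}(\cb'-\cb),\ \frac{n^2}{2}(\hat R_{dist}(\cb')-\hat R_{dist}(\cb)),\ \Delta(\cb,\cb')\right)},
\]
where $\Delta(\cb,\cb')$ is the number of sample points that $\cb$ and $\cb'$ label differently. Its counterpart for $\Pi_{\cb^*}$ is
\[
\Xi^r=\sum_{A\ r\text{-stable}}\delta_{(v_A,\,H(A),\,|A|)},
\]
whose total mass we denote by $N^r$. Finite point measures carry the topology of weak convergence. Let $G$ be the event that $H(A)>0$ for every nonempty finite set $A$ of atoms.

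\begin{thm}\label{thm:law}
Assume (A), let $\cb^*\in\cS$ be nondegenerate, and fix $r\ge0$.
\begin{itemize}
\item[$i)$] The number $N^r$ is almost surely finite, and for every $m\ge1$,
\[
\PP\big(N_n^r(\cB)=m\big)\longrightarrow\frac{\PP(\emptyset\text{ is $r$-stable},\ N^r=m)}{m\,|\det(I-J)|}.
\]
\item[$ii)$] Suppose moreover that $\|J\|<1$, and let $\hat\cb_n$ minimize $\hat R_{dist}$ over $\cB$. Then
\begin{equation}\label{eq:ballot}
\PP(G)=\det(I-J).
\end{equation}
With probability tending to one, $\hat\cb_n$ is $r$-stable, and the law of $\Xi_n^r(\hat\cb_n)$ converges to the conditional law of $\Xi^r$ given $G$.
\end{itemize}
\end{thm}

A proof is given in Section \ref{sec:pf-law}. By part $i)$, even a nondegenerate saddle point of the distortion carries an empirical local optimum with a probability that does not vanish. Identity \eqref{eq:ballot} is a multivariate relative of a formula of Vysotsky \cite{Vysotsky07} for the area under an exponential random walk, which corresponds to a measure $\nu$ with two opposite atoms.

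When $\|J\|<1$, put
\[
s_r=\lim_{n\to\infty}\PP\big(N_n^r(\cB)=1\big)=\PP(N^r=1\mid G).
\]
This number has an algorithmic meaning when $\cb^*$ is the only optimal codebook up to relabeling. Choose $\eta>0$ such that every codebook in $K^k$ with distortion at most $R_{dist}(\cb^*)+2\eta$ lies in $\cB$, up to relabeling. Call a partition a good initialization if $W/n\le R_{dist}(\cb^*)+\eta$. The algorithms decrease $W$, and $\hat R_{dist}\to R_{dist}$ uniformly on $K^k$. So, with probability tending to one, their possible outputs from good initializations are exactly the stable codebooks in $\cB$, up to relabeling. Thus $s_0$ is the limiting probability that Lloyd's algorithm returns the exact empirical minimizer from every good initialization, and $s_1$ is the same for Hartigan's algorithm.

\begin{cor}\label{cor:algo}
Assume (A), and let $\cb^*\in\cS$ satisfy $\|J\|<1$.
\begin{itemize}
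\item[$i)$] We have $1-s_0\le2\tr J$ and $1-s_1\le2\tr J^2$. Moreover $s_r\to1$ as $r\to\infty$.
\item[$ii)$] We have $s_0\le e^{-2\tr J}/\det(I-J)$. In particular $s_0\le e^{-(\tr J)/2}$ if $\|J\|\le1/2$.
\item[$iii)$] If $J\ne0$, then for all $r$ and $L$, the probability that $\cB$ contains an $r$-stable codebook at distance more than $L/n$ from $\hat\cb_n$ has a positive lower limit.
\end{itemize}
\end{cor}

The proof is in Section \ref{sec:pf-algo}. The constants in $i)$ and $ii)$ depend neither on $k$ nor on $d$. Under (A) and the margin condition, \eqref{eq:margin} gives $s_0\ge15/16$ and $s_1\ge511/512$ at every optimal codebook. Theorem \ref{thm:law} shows that, under (A), the order $1/n$ in \cite[Theorem 3]{Levrard18} requires only nondegeneracy. By $iii)$, that bound has to be read as a tightness statement when $J\neq0$: no deterministic constant covers all good initializations with probability tending to one.

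The two algorithms already separate on a Gaussian mixture. In the next statement the limit in $n$ is taken first.

\begin{cor}\label{cor:gauss}
Let $k=2$, $\beta>0$ and $\mu=\sqrt{\beta\log d}$. Let $P$ be the mixture $\frac12\mathcal N(\mu e_1,I_d)+\frac12\mathcal N(-\mu e_1,I_d)$ conditioned on $[-2\mu,2\mu]^d$, and let $\cb^*=(ae_1,-ae_1)$ with $a=P|x_1|$. For large $d$, $\cb^*$ is a nondegenerate local minimizer, and as $d\to\infty$,
\[
\log\lim_n\E N_n^0(\cB)=d^{\,1-\beta/2+o(1)},\qquad \log\lim_n\E N_n^1(\cB)=d^{\,1-\beta+o(1)} .
\]
Furthermore $s_0\to1$ if $\beta\ge2$ and $s_0\to0$ if $\beta<2$, whereas $s_1\to1$ as soon as $\beta\ge1$.
\end{cor}

\section{Conclusion}

Under (A), the matrix $I-J$ governs both the statistical and the algorithmic behavior of $k$-means. Its positivity at the optimal codebooks is the classical condition for fast rates. Its determinant counts the fixed points of Lloyd's algorithm, and its regularized determinant counts those of Hartigan's. The margin condition bounds the trace of $J$. This is more than fast rates require, and it is the kind of control that Lloyd's algorithm needs in order to be exact from every good initialization.

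Several questions remain. Our limits are taken with $k$ and $d$ fixed, and we do not know how fast $d$ may grow with $n$. At degenerate codebooks we describe only the expected count. For Hartigan's algorithm, a large $\tr J^2$ makes the expected count large, but we have not shown that it makes $s_1$ small. Finally, we describe the set of possible outputs, and not the law of the output from one given initialization.

\section{Proofs}\label{sec:proofs}

The letter $C$ denotes constants that may depend on $P$, $k$, $d$, $\cU$ and $\cB$, but not on $n$. We write $P_n$ for the empirical measure, and we set
\[
\tau_{jl}(x)=\tfrac12\big(\|x-c_l\|^2-\|x-c_j\|^2\big),\qquad \psi_\cb(x)=\big((x-c_j)\one_{V_j(\cb)}(x)\big)_{j\le k}.
\]
Thus $P\psi_\cb=\pb(T(\cb)-\cb)$, and every $0$-stable codebook satisfies $P_n\psi_\cb=0$. Replacing $\cb$ by $\cb+\varepsilon\pb^{-1/2}h$ turns $\tau_{jl}(x)$ into
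\begin{equation}\label{eq:shift}
\tau_{jl}(x)-\varepsilon\langle v_{jl}(x),h\rangle+O(\varepsilon^2\|h\|^2).
\end{equation}

We use two standard bounds for a VC-subgraph class $\mathcal G$ \cite[Theorems 2.6.7, 2.14.1 and 2.14.9]{VW96}. If $\mathcal G$ is uniformly bounded, then
\begin{equation}\label{eq:vc}
\PP\Big(\sup_{g\in\mathcal G}|(P_n-P)g|>\varepsilon\Big)\le Cn^Ce^{-n\varepsilon^2/C}.
\end{equation}
If $\mathcal G$ has envelope $\Phi$, then, for any sampling law $P$ and with $C$ depending only on the VC index,
\begin{equation}\label{eq:max}
\E\sup_{g\in\mathcal G}|n(P_n-P)g|\le C\sqrt{nP\Phi^2}.
\end{equation}
In each use below, the subgraphs are Boolean combinations of a bounded number of half-spaces of $\R^{d+1}$, so the VC index is bounded.

\subsection{Proof of Lemma \ref{lem:basic}}\label{sec:pf-basic}

Let $\cb_n\to\cb\in\Omega$ and $\varepsilon_n\downarrow0$, and let $g$ be bounded and continuous on $\R^{kd}\times[0,L]$. With $\tau_{jl}$ and $v_{jl}$ computed at $\cb_n$, we claim that
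\begin{gather}
\frac1{\varepsilon_n}\sum_{j\ne l}\int_{V_j(\cb_n)\cap\{\tau_{jl}\le L\varepsilon_n\}}g\Big(v_{jl},\frac{\tau_{jl}}{\varepsilon_n}\Big)dP\longrightarrow\int\!\!\int_0^Lg(v,t)\,dt\,\nu_\cb(dv),\label{eq:slab}\\
P\big(V_j(\cb_n)\cap\{\tau_{jl}\le L\varepsilon_n,\ \tau_{jl'}\le L\varepsilon_n\}\big)=o(\varepsilon_n)\qquad(j,l,l'\text{ distinct}).\label{eq:corner}
\end{gather}
Indeed, $\tau_{jl}$ is $\|c_j-c_l\|$ times the signed distance to the bisector of $c_j$ and $c_l$. Take as coordinates the projection on this bisector and $t=\tau_{jl}/\varepsilon_n$, and apply dominated convergence. The integrands converge except where the limiting bisector meets $\partial K$ or another bisector of $c_j$. These sets are $\sigma$-null, because the bisector passes through the interior of $K$ and the bisectors of $c_j$ are distinct. The same argument shows that $\nu_{\cb_n}\to\nu_\cb$ weakly.

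Dominated convergence also gives $\nabla R_{dist}(\cb)=-2P\psi_\cb$. Move $\cb$ to $\cb+\varepsilon\pb^{-1/2}h$. By \eqref{eq:shift} and \eqref{eq:corner}, up to a set of mass $o(\varepsilon)$, the points passing from $V_j$ to $V_l$ are those of $V_j$ with $\tau_{jl}<\varepsilon\langle v_{jl},h\rangle$. At such a point, $\psi$ changes by $\pb^{1/2}v_{jl}+O(\varepsilon)$. The points that keep their label change $P\psi$ by $-\varepsilon\pb^{1/2}h+o(\varepsilon)$. By \eqref{eq:slab} and the symmetry of $\nu_\cb$, the derivative of $P\psi$ in this direction is
\[
-\pb^{1/2}h+\pb^{1/2}\int v\langle v,h\rangle_+\,\nu_\cb(dv)=-\pb^{1/2}(I-J(\cb))h .
\]
It is continuous in $\cb$, which proves $i)$.

Optimal codebooks exist, and their codepoints are the means of cells of positive mass \cite[Section 4]{Graf00}. Such means are interior to $K$, so these codebooks belong to $\cS$. Compactness of $\cS$ is the case $Q_n=P$ of the following lemma.

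\begin{lem}\label{lem:compact}
Let $Q_n$ be probability measures on $K$, and let $\cb_n$ be codebooks such that each $c_{n,j}$ is the $Q_n$-mean of $V_j(\cb_n)$, a cell of positive $Q_n$-mass. Suppose that $(Q_n-P)\one_{V_j(\cb_n)}\to0$ and $(Q_n-P)(x\one_{V_j(\cb_n)})\to0$ for all $j$. Then every limit point of $(\cb_n)$ belongs to $\cS$.
\end{lem}

\begin{proof}
Assume that $\cb_n\to\cb\in K^k$. Let $z$ be a codepoint of $\cb$, and let $\mathcal I=\{j:c_j=z\}$. A small ball around $z$ has positive $P$-mass, and for large $n$ it is covered, up to a null set, by the cells $V_j(\cb_n)$ with $j\in\mathcal I$. Along a subsequence, $P(V_j(\cb_n))$ is therefore bounded below for some $j\in\mathcal I$.

Suppose that $\mathcal I$ contains some $l\ne j$. The distance to the bisector of $c_{n,j}$ and $c_{n,l}$ is affine on $V_j(\cb_n)$, and its $Q_n$-mean on that cell is $\|c_{n,j}-c_{n,l}\|/2\to0$. Its $P$-integral over the cell thus tends to $0$. This is impossible, because a slab of width $\varepsilon$ has $P$-mass at most $C\varepsilon$.

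So the codepoints of $\cb$ are distinct, and its cells have positive mass. Then $\one_{V_j(\cb_n)}\to\one_{V_j(\cb)}$ almost everywhere, and $c_j$ is the $P$-mean of $V_j(\cb)$. Hence $\cb\in\cS$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:count}}\label{sec:pf-count}

Put $\cA_n=\{\cb\in\cU:\|T(\cb)-\cb\|\le n^{-2/5}\}$. Every sequence $\cb_n\in\cA_n$ has a subsequence converging to a point of $\cS$. To prove that a convergence is uniform over $\cA_n$, it is thus enough to check it along such sequences. The first lemma describes the sample as seen from one of its local optima.

\begin{lem}\label{lem:palm}
For large $n$ and $\cb\in\cA_n$, there are an exchangeable law $Q_{n,\cb}$ on $K^n$, under which $\cb$ is $0$-stable, and a law $\tilde P_\cb$ with $d\tilde P_\cb/dP=1+O(n^{-2/5})$, with the following properties. All error terms are uniform.
\begin{itemize}
\item[$i)$] For measurable $F$ with values in $[0,1]$,
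\[
\E\sum_{\cb\ 0\text{-stable}}F(X_1,\dots,X_n,\cb)=(1+o(1))\int_{\cA_n}\rho_n(\cb)\,Q_{n,\cb}F(\cdot,\cb)\,d\cb+o(1).
\]
\item[$ii)$] Under $Q_{n,\cb}$, the class sizes satisfy $|n_j/n-p_j(\cb)|\le n^{-2/5}$. For fixed $m$, the law of $(X_1,\dots,X_m)$ has density $1+o(1)$ with respect to $P^{\otimes m}$.
\item[$iii)$] If an event $E$ depends only on the first $\lfloor n/2\rfloor$ points, or only on the others, then $Q_{n,\cb}(E)\le C\tilde P_\cb^{\otimes n}(E)+o(1)$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Localization.} Call a partition \emph{$\cb$-regular} if its class sizes satisfy the bound in $ii)$. By \eqref{eq:vc}, outside an event of probability at most $Cn^C\exp(-n^{1/10}/C)$, the empirical and true integrals of $\one_V$ and $x\one_V$ differ by at most $n^{-9/20}$, for all Voronoi cells $V$. On the complement of that event and for large $n$, Lemma \ref{lem:compact} places every $0$-stable codebook $\cb$ in $\cU$. Since the $p_j$ are bounded below on $\cU$, it follows that $\cb\in\cA_n$ and that its partition is $\cb$-regular.

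A Voronoi partition of the sample is determined by at most $k^2$ half-spaces, so $N_n^0\le Cn^C$ always. The exceptional event therefore contributes $o(1)$ to $i)$, and we may count only the codebooks of $\cA_n$ with a regular partition.

\emph{Change of variables.} Fix a partition $\cC$. The map $(x_1,\dots,x_n)\mapsto\cb(\cC)$ is linear and onto. Lebesgue measure thus factors as $\lambda_{\cC,\cb}(dx)\,d\cb$, where $\lambda_{\cC,\cb}$ is a multiple of Lebesgue measure on the affine space $\{\cb(\cC)=\cb\}$. By Fubini's theorem, the left-hand side of $i)$ is, up to $o(1)$,
\begin{equation}\label{eq:fubini}
\int_{\cA_n}\ \sum_{\cC\ \cb\text{-regular}}\ \int F(x,\cb)\prod_{j}\prod_{i\in C_j}p_j(\cb)f_j(x_i)\ \lambda_{\cC,\cb}(dx)\ d\cb,
\end{equation}
where $f_j=f\one_{V_j(\cb)}/p_j(\cb)$.

\emph{Tilting.} Put $u_j=c_j-T_j(\cb)$. The matrices $\Sigma_j$ are uniformly positive definite on $\cU$, and $K$ is bounded. By the inverse function theorem, there are $\theta_j=\Sigma_j^{-1}u_j+O(\|u_j\|^2)$ and
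\[
\kappa_j=\tfrac12u_j^\top\Sigma_j^{-1}u_j+O(\|u_j\|^3)
\]
such that $\tilde f_j(x)=e^{\langle\theta_j,x-c_j\rangle+\kappa_j}f_j(x)$ is a probability density with mean $c_j$. Set $Z=\sum_jp_je^{-\kappa_j}$ and $\tilde p_j=p_je^{-\kappa_j}/Z$, and let $\tilde P_\cb$ have density $\sum_j\tilde p_j\tilde f_j$. On $\{\cb(\cC)=\cb\}$ the linear terms cancel, so the product in \eqref{eq:fubini} equals $Z^n\prod_j\prod_{i\in C_j}\tilde p_j\tilde f_j(x_i)$. Since $n\|u_j\|^3\le n^{-1/5}$,
\begin{equation}\label{eq:Z}
Z^n=(1+o(1))\exp\Big(-\frac n2\sum_jp_j\,u_j^\top\Sigma_j^{-1}u_j\Big).
\end{equation}

\emph{Local limit theorem.} Let $\varphi_{j,m}$ be the density of $\sum_{i\le m}(Y_i-c_j)$, where the $Y_i$ are i.i.d.\ with density $\tilde f_j$, and let $\gamma_j$ be the $\mathcal N(0,\Sigma_j)$ density. As $m,n\to\infty$, uniformly over $\cA_n$,
\begin{equation}\label{eq:llt}
\sup_y\big|m^{d/2}\varphi_{j,m}(y)-\gamma_j(y/\sqrt m)\big|\longrightarrow0 .
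\end{equation}
To see this, take a convergent sequence $\cb_n\in\cA_n$. The densities $\tilde f_j$ are uniformly bounded, are supported in $K$, and converge in $L^1$. Their characteristic functions are therefore bounded in $L^2$, have a uniform second-order expansion at $0$, and have modulus uniformly below $1$ outside any neighborhood of $0$. The proof by Fourier inversion \cite[Section XV.5]{Feller71} uses only these three facts.

\emph{The law $Q_{n,\cb}$.} Draw $n$ i.i.d.\ labels with law $\tilde p$, conditioned to form a $\cb$-regular partition. The conditioning event has probability $1-o(1)$, even given a fixed number of labels, because $\tilde p_j=p_j+O(n^{-4/5})$. Given the labels, draw the points with density proportional to $\prod_j\prod_{i\in C_j}\tilde f_j(x_i)$ with respect to $\lambda_{\cC,\cb}$. The normalizing constant is the density of the class means at $\cb$. By \eqref{eq:llt} it equals
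\[
\prod_jn_j^d\,\varphi_{j,n_j}(0)=(1+o(1))\prod_j\frac{(np_j/2\pi)^{d/2}}{\sqrt{\det\Sigma_j}}
\]
for every regular partition. With \eqref{eq:fubini} and \eqref{eq:Z}, this proves $i)$.

Now let $\mathcal I$ be a set of indices with $b_j<n_j$ elements in class $j$. Given the labels, the law of $(X_i)_{i\in\mathcal I}$ has density
\[
\prod_j\frac{\varphi_{j,n_j-b_j}\big(-\sum_{i\in\mathcal I\cap C_j}(x_i-c_j)\big)}{\varphi_{j,n_j}(0)}
\]
with respect to the product of the tilted laws. If $|\mathcal I|$ is fixed, this is $1+o(1)$ by \eqref{eq:llt}, which gives $ii)$. If $\mathcal I$ is one half of the indices, then with probability $1-o(1)$ the labels satisfy $n_j-b_j\ge n_j/3$ for all $j$. The density is then at most $C$, which gives $iii)$.
\end{proof}

The second lemma identifies the local optima close to $\cb$. In it, $\Xi_n^r(\cb)$ is defined as in Section \ref{sec:law} but without the restriction to $\cB$, and $\Xi^r$ is built from $\Pi_\cb$.

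\begin{lem}\label{lem:poisson}
Let $\cb_n\in\cA_n$ converge to $\cb$, and let the sample have law $Q_{n,\cb_n}$. For all $L>0$ outside a countable set, the pair $(\Xi_n^0(\cb_n),\Xi_n^r(\cb_n))$, restricted to atoms whose first coordinate has norm at most $L$, converges in law to the same restriction of $(\Xi^0,\Xi^r)$. In particular $Q_{n,\cb_n}(\cb_n\text{ is $r$-stable})\to q_r(\cb)$. Moreover $q_r$ is continuous and positive on $\Omega$.
\end{lem}

\begin{proof}
For each $X_i\in V_j(\cb_n)$ and each $l\ne j$, form the atom $(v_{jl}(X_i),n\tau_{jl}(X_i))$, and call $\Pi_n$ the resulting process. Fix a window $\{t\le L'\}$. By \eqref{eq:corner} and Lemma \ref{lem:palm} $ii)$, with probability tending to one no sample point has two atoms in the window. Discard any such points. By exchangeability, Lemma \ref{lem:palm} $ii)$ and \eqref{eq:slab} with $\varepsilon_n=1/n$, the $m$-th factorial moment measure on the window converges to $(\nu_\cb\otimes dt)^{\otimes m}$, for every $m$. Hence $\Pi_n$ converges in law to $\Pi_\cb$ on every window. By Skorokhod's representation, we may assume that the finitely many atoms in a given window converge.

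Let $\cC$ be the partition of $\cb_n$. Let $\cC'$, with class sizes $n_j'$, be obtained by performing the moves in a set $A$ of atoms that belong to distinct sample points. Since $\sum_{i\in C_j}(X_i-c_{n,j})=0$, we have exactly
\begin{equation}\label{eq:move}
\begin{aligned}
n\sqrt{p_j}\,\big(c_j(\cC')-c_{n,j}\big)&=\frac{np_j}{n_j'}\,(v_A)_j,\\
\frac n2\big(W(\cC')-W(\cC)\big)&=\sum_{i\in A}t_i-\frac12\sum_j\frac{np_j}{n_j'}\|(v_A)_j\|^2 .
\end{aligned}
\end{equation}
For bounded $|A|$, the ratios $np_j/n_j'$ tend to $1$. The right-hand sides are then $(v_A)_j+o(1)$ and $H(A)+o(1)$.

Consider a codebook $\cb'=\cb_n+\pb^{-1/2}h/n$ with $\|h\|\le L$. The vectors $v_i$ are bounded. By \eqref{eq:shift}, the Voronoi partition of $\cb'$ is obtained from $\cC$ by moving the atoms with $t_i<\langle v_i,h\rangle+O(1/n)$, and these have $t_i\le CL$. If $\cb'$ is $0$-stable, then \eqref{eq:move}, applied at $\cb'$, shows that recentering after $r$ moves gains at most $Cr^2$. So only atoms with $t_i\le C(L+r^2)$ can take part in an improving move. The same bounds hold in the Poisson model, where a $0$-stable set $A$ satisfies
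\[
H(A')-H(A)=\sum_{i\in A\triangle A'}|t_i-\langle v_i,v_A\rangle|-\tfrac12\|v_{A'}-v_A\|^2 .
\]

In both models, everything is thus decided by the signs of $t_i-\langle v_i,v_A\rangle$, of $H(A')-H(A)$ for $A'\neq A$, and of $\|v_A\|-L$, where $A$ and $A'$ range over the subsets of one fixed window. In the sample these quantities carry $o(1)$ errors. In the limit, the first two are almost surely nonzero, because the $t_i$ have a density. The third is almost surely nonzero for $L$ outside a countable set. For large $n$, the $r$-stable codebooks with $\|h\|\le L$ therefore correspond one to one to the $r$-stable sets with $\|v_A\|\le L$, and \eqref{eq:move} gives the convergence of their coordinates.

The same continuity argument, with the weak continuity of $\nu_\cb$, shows that $q_r$ is continuous. It is positive because the window $\{t\le Cr^2\}$ is empty with positive probability.
\end{proof}

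To prove Theorem \ref{thm:count}, apply Lemma \ref{lem:palm} $i)$ with $F=\one\{\cb\in\cB,\ \cb\text{ is $r$-stable}\}$. By Lemma \ref{lem:poisson}, $Q_{n,\cb}(\cb\text{ is $r$-stable})=(1+o(1))q_r(\cb)$ uniformly over $\cA_n$. On $\cU\setminus\cA_n$ we have $\rho_n\le Cn^{kd/2}\exp(-n^{1/5}/C)$, so the integral may be extended to $\cU$. This is the first claim. Within distance $n^{-1/2}$ of a point of $\cS$, Lemma \ref{lem:basic} gives $\|T(\cb)-\cb\|\le Cn^{-1/2}$, hence $\rho_n\ge n^{kd/2}/C$. So $\int_\cU q_r\rho_n$ is bounded below, and the additive error can be absorbed. \qed

\subsection{Proof of Corollary \ref{cor:trace}}\label{sec:pf-trace}

Let $\cb^*\in\cS$, and let $\gamma$ be the centered Gaussian density on $\R^{kd}$ with covariance blocks $\Sigma_j(\cb^*)/p_j(\cb^*)$. By Lemma \ref{lem:basic}, for every $y$,
\begin{equation}\label{eq:scale}
n^{-kd/2}\rho_n(\cb^*+y/\sqrt n)\longrightarrow\gamma\big(\pb^{-1/2}(I-J(\cb^*))\pb^{1/2}y\big).
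\end{equation}
The limit has integral $1/|\det(I-J(\cb^*))|$. If $\cb^*$ is degenerate, this integral is infinite, and Fatou's lemma gives $\E N_n^r\to\infty$.

If $\cb^*$ is nondegenerate, then $\|T(\cb)-\cb\|\ge\|\cb-\cb^*\|/C$ on a small ball $\cB$. Dominated convergence gives $\int_\cB q_r\rho_n\to q_r(\cb^*)/|\det(I-J(\cb^*))|$. If all stationary codebooks are nondegenerate, they are isolated, so the compact set $\cS$ is finite. Outside the corresponding balls, $\rho_n$ is exponentially small on $\cU$. This proves $i)$.

For $ii)$, the tangent space of $\cM$ is contained in the kernel of the Hessian, and equals it by the assumption on dimensions. Hence $\|T(\cb)-\cb\|\ge\operatorname{dist}(\cb,\cM)/C$ near $\cM$. Write the points of a tubular neighborhood as $\cb^*+y/\sqrt n$, with $\cb^*\in\cM$ and $y$ normal to $\cM$. The change of variables contributes a factor $n^{-(kd-\ell)/2}$. By \eqref{eq:scale} and dominated convergence, $n^{-\ell/2}\int_\cB q_r\rho_n$ tends to the integral over $\cM$ of $q_r$ times a nondegenerate Gaussian integral over the normal space. This limit is finite and positive. \qed

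\subsection{Proof of Proposition \ref{prop:circle}}\label{sec:pf-circle}

Start with the uniform law on the disc. A stationary codebook cuts the disc along a chord, and its codepoints lie on the perpendicular diameter. It is thus stationary for the semicircle law on that diameter. A log-concave law on the line has only one stationary codebook of each size, up to order \cite[Theorem 5.1]{Graf00}. The optimal codebooks therefore form the circle
\[
\cM=\{(au,-au):\|u\|=1\},\qquad a=4/(3\pi).
\]
Formula \eqref{eq:two}, with $f_0=2/\pi$ and $s^2=1/3$, shows that $J$ has eigenvalues $1$, $16/(3\pi^2)$, $0$ and $0$ on $\cM$. So the Hessian is positive definite in the directions normal to $\cM$. By continuity, the same holds on the normal discs of a thin tube around $\cM$.

In polar coordinates $(\varrho,\omega)$, let
\[
f_\varepsilon=\frac1\pi+\varepsilon\,g(\varrho)(\cos\omega+\sin2\omega),
\]
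where $g\neq0$ is smooth, is compactly supported in $(0,1)$, and satisfies $\int g(\varrho)\varrho\,d\varrho=\int g(\varrho)\varrho^2d\varrho=0$. For small $\varepsilon>0$ this is a positive density. An isometry preserving it preserves the disc and the function $\cos\omega+\sin2\omega$, so it is the identity.

Every half-disc keeps its mass and its mean. Hence $\cM$ still consists of stationary codebooks, and the distortion is constant on it. The distortion and its Hessian are linear in the density, so they change by $O(\varepsilon)$, on $K^2$ and on the tube respectively. For small $\varepsilon$, all optimal codebooks thus lie in the tube, and the distortion is strictly convex on each normal disc, with its minimum on $\cM$. So $\cM$ is the set of optimal codebooks, and Corollary \ref{cor:trace} $ii)$ applies with $\ell=1$. \qed

\subsection{Proof of Theorem \ref{thm:law}}\label{sec:pf-law}

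By Lemma \ref{lem:basic} and nondegeneracy, we may choose $\cB\subset\cU$ and $\alpha>0$ such that
\[
\|P(\psi_{\cb'}-\psi_\cb)\|\ge2\alpha\|\cb'-\cb\|\qquad(\cb,\cb'\in\cB).
\]
We also take $\cB$ so small that it contains no two relabelings of a codebook. The set $\cB\cap\cA_n$ shrinks to $\cb^*$.

\medskip
\noindent\emph{Step 1: no distant local optimum.} We show that, for $\cb\in\cB\cap\cA_n$ and $L\ge1$,
\begin{equation}\label{eq:tight}
Q_{n,\cb}\big(\text{some $0$-stable }\cb'\in\cB\text{ has }\|\cb'-\cb\|\ge L/n\big)\le C/\sqrt L+o(1).
\end{equation}
If $\|\cb'-\cb\|\le\delta$, a point of $K$ can change cell only if it lies within $C\delta$ of a bisector of $\cb$. The functions $\psi_{\cb'}-\psi_\cb$ then have the common envelope
\[
\Phi_\delta=C\delta+C\one\{x\text{ is within $C\delta$ of a bisector of }\cb\},
\]
and $P\Phi_\delta+P\Phi_\delta^2\le C\delta$. Since $d\tilde P_\cb/dP=1+o(1)$, it follows that $\|\tilde P_\cb(\psi_{\cb'}-\psi_\cb)\|\ge\alpha\|\cb'-\cb\|$ for large $n$.

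If $\cb$ and $\cb'$ are both $0$-stable, then $\sum_i(\psi_{\cb'}-\psi_\cb)(X_i)=0$. Over one of the two halves of the sample, the sum centered under $\tilde P_\cb$ must then have norm at least $\alpha n\|\cb'-\cb\|/2$. By \eqref{eq:max} and Markov's inequality, the $\tilde P_\cb^{\otimes n}$-probability that this happens for some $\cb'$ with $\delta\le\|\cb'-\cb\|\le2\delta$ is at most $C/\sqrt{n\delta}$. Sum over $\delta=2^mL/n$, $m\ge0$, and apply Lemma \ref{lem:palm} $iii)$ to the union, for each half. This gives \eqref{eq:tight}.

\medskip
\noindent\emph{Step 2: the view from a local optimum.} By Lemma \ref{lem:poisson} and \eqref{eq:tight}, the probability that $\Pi_{\cb^*}$ has a $0$-stable set with $L<\|v_A\|\le L'$ is at most $C/\sqrt L$, uniformly in $L'$. So $v_A$ is almost surely bounded over $0$-stable sets. These sets lie in a bounded window, and $N^r\le N^0<\infty$.

The same two results show that, under $Q_{n,\cb_n}$ with $\cb_n\in\cB\cap\cA_n$, the whole pair $(\Xi_n^0(\cb_n),\Xi_n^r(\cb_n))$ converges in law to $(\Xi^0,\Xi^r)$. Recall that $\int_\cB\rho_n\to1/|\det(I-J)|$. For every bounded $F$ that is almost surely continuous at the limit, Lemma \ref{lem:palm} $i)$ yields
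\begin{equation}\label{eq:campbell}
\E\sum_{\cb\in\cB\ 0\text{-stable}}F\big(\Xi_n^0(\cb),\Xi_n^r(\cb)\big)\longrightarrow\frac{\E F(\Xi^0,\Xi^r)}{|\det(I-J)|}.
\end{equation}
The codebook $\cb$ is $r$-stable exactly when $\Xi_n^r(\cb)$ has an atom with third coordinate $0$. Taking $F=\frac1m\one\{\cb\text{ is $r$-stable},\ N_n^r(\cB)=m\}$ proves $i)$.

\medskip
\noindent\emph{Step 3: the view from the best one.} Assume that $\|J\|<1$. We first check that $H$ attains its minimum. Put
\[
\Psi(h)=\frac12\|h\|^2-\sum_i(\langle v_i,h\rangle-t_i)_+ .
\]
By the law of large numbers, $\lambda^{-2}\sum_i(\langle v_i,\lambda h\rangle-t_i)_+\to\frac12\langle h,Jh\rangle$ almost surely as $\lambda\to\infty$, for each $h$. These functions of $h$ are convex, so the convergence is almost surely uniform on the unit sphere. Therefore
\begin{equation}\label{eq:lln}
\sum_i(\langle v_i,h\rangle-t_i)_+=\tfrac12\langle h,Jh\rangle+o(\|h\|^2)\qquad(\|h\|\to\infty),
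\end{equation}
and $\Psi(h)\to\infty$. Since $H(A)\ge\Psi(v_A)$, an upper bound on $H(A)$ bounds $\|v_A\|$, and then $\sum_{i\in A}t_i$. So every sublevel set of $H$ is finite. Next, we have
\begin{equation}\label{eq:flip}
H(A\triangle\{i\})-H(A)=\pm\big(t_i-\langle v_i,v_A\rangle\big)-\tfrac12\|v_i\|^2,
\end{equation}
with the sign $+$ if $i\notin A$ and $-$ if $i\in A$. A minimizer of $H$ is thus $0$-stable. Up to a null set, $G$ is therefore the event that $H(A)>0$ for every nonempty $0$-stable $A$.

On the sample side, $\cb^*$ is the only minimizer of $R_{dist}$ over a small enough $\cB$. With probability tending to one, $\hat\cb_n$ is then interior to $\cB$ and has no empty cell. Fix a nearest-neighbor labeling for $\hat\cb_n$. The quadratic cost of this labeling dominates $\hat R_{dist}$ and equals it at $\hat\cb_n$, so $\hat\cb_n$ is its codebook of means. Hence $\hat\cb_n$ is $0$-stable.

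Distinct $0$-stable codebooks of $\cB$ almost surely have distinct empirical distortions, since the difference of their costs $W$ is a nonzero polynomial in the sample. Apply \eqref{eq:campbell} to $F=F_0(\Xi_n^r(\cb))\,\one\{\cb\text{ is the best $0$-stable codebook in }\cB\}$, with $F_0$ bounded and continuous. The indicator is almost surely continuous at the limit, where it equals $\one_G$. We obtain
\[
\E F_0\big(\Xi_n^r(\hat\cb_n)\big)\longrightarrow\frac{\E[F_0(\Xi^r)\one_G]}{\det(I-J)} .
\]
The choice $F_0=1$ gives \eqref{eq:ballot}, and the convergence in law follows. On $G$ the empty set is $r$-stable, so $\hat\cb_n$ is $r$-stable with probability tending to one. \qed

\subsection{Proof of Corollary \ref{cor:algo}}\label{sec:pf-algo}

$i)$ We have $N_n^r(\cB)\ge1$ with probability tending to one. Markov's inequality and Corollary \ref{cor:trace} give
\[
1-s_r\le\frac{q_r(\cb^*)}{\det(I-J)}-1 .
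\]
As $r\to\infty$, $q_r(\cb^*)$ decreases to $\PP(G)=\det(I-J)$, so $s_r\to1$. For $r=0$ we may assume that $\tr J\le1/2$, and then $\det(I-J)\ge1-\tr J$ gives the bound $2\tr J$. For $r=1$ we may assume that $\tr J^2\le1/2$. Every eigenvalue $\lambda$ of $J$ then satisfies $-\log(1-\lambda)-\lambda\le1.1\lambda^2$, so $1-s_1\le e^{1.1\tr J^2}-1\le2\tr J^2$.

\medskip
$ii)$ Suppose that $G$ holds and that some atom has $t_i<\|v_i\|^2$. Let $A$ minimize $H$ among the finite sets containing $i$; it exists by Step 3 above. By \eqref{eq:flip}, the condition of $0$-stability holds for $A$ at every atom other than $i$. Moreover
\[
H(\{i\})\ge H(A)=H(\{i\})+H(A\setminus\{i\})-\langle v_i,v_{A\setminus\{i\}}\rangle ,
\]
and $H(A\setminus\{i\})\ge0$ on $G$. Hence $\langle v_i,v_A\rangle\ge\|v_i\|^2>t_i$, and $A$ is a nonempty $0$-stable set. It follows that
\[
s_0\det(I-J)=\PP(G,\ N^0=1)\le\exp\Big(-\int\|v\|^2\,\nu_{\cb^*}(dv)\Big)=e^{-2\tr J}.
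\]
The second bound comes from $-\log(1-\lambda)\le3\lambda/2$ on $[0,1/2]$.

\medskip
$iii)$ Choose $v_0$ in the support of $\nu_{\cb^*}$, and note that $v_0\ne0$. Let $b$ bound the norm on this support. Fix $\zeta\in(\|J\|,1)$ and an integer $m>2r$, and then take $L'$ large. By \eqref{eq:lln}, with positive probability the atoms with $t_i>L'$ satisfy
\[
\sum_{t_i>L'}(\langle v_i,h\rangle-t_i)_+\le\zeta\|h\|^2/2\qquad\text{for all }\|h\|\ge L'/b .
\]
This sum vanishes for $\|h\|\le L'/b$. Independently, with positive probability, the atoms with $t_i\le L'$ form a set $A$ of exactly $m$ points, as close as we wish to $(v_0,\frac34m\|v_0\|^2)$.

On a subset of $A$ of size $j$, $H$ is then close to $j(\frac34m-\frac12j)\|v_0\|^2$. This is positive for $1\le j\le m$, so $\Psi\ge0$ on $\{\|h\|\le L'/b\}$. Outside this ball, $\Psi(h)\ge\frac{1-\zeta}2\|h\|^2-mb\|h\|\ge0$ for large $L'$. So $G$ holds, up to a null set.

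The set $A$ is $0$-stable. Removing $j\le r$ of its points raises $H$ by about $j(\frac14m-\frac12j)\|v_0\|^2>0$. For large $L'$, a change of at most $r$ atoms that includes another atom raises $H$ as well. So $A$ is $r$-stable, and $\|v_A\|$ is close to $m\|v_0\|$. Since $m$ can be arbitrarily large, Theorem \ref{thm:law} $ii)$ gives the claim. \qed

\subsection{Proof of Corollary \ref{cor:gauss}}

The coordinates are independent and symmetric under $P$, so $\cb^*$ is stationary and \eqref{eq:two} applies. As $d\to\infty$, we have $a\sim\mu$, $s^2\to1$ and $f_0\sim(2\pi)^{-1/2}d^{-\beta/2}$. Hence $\|J\|\to0$, and
\[
\tr J\sim\sqrt{\frac2\pi}\,\frac{d^{\,1-\beta/2}}{\mu},\qquad \tr J^2\sim\frac2\pi\,\frac{d^{\,1-\beta}}{\mu^2}.
\]
The expected counts follow from \eqref{eq:series}, and the limits of $s_0$ and $s_1$ from Corollary \ref{cor:algo}. \qed

\end{document}
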